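\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{^{\rm T}}

\title{\bf The Value of Homogeneity in Single Index Panel Models:\\ Minimax Rates without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneity is imposed on single index panel models so that individuals can be pooled to estimate their link function. The existing guarantees rest on recovering the homogeneity structure, which takes a long panel and well separated coefficients. In this paper we determine what pooling can achieve without these conditions. For every set of possible index coefficients, and for all numbers $m$ of individuals and $T$ of periods, we find the minimax integrated squared error of the link up to constant factors. If the link has $s$ derivatives and the $p$ free coefficients of each individual take values in an unknown set of $H$ numbers, the rate is, with $N=mT$,
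$$
\min\Big\{(H^p/N)^{\frac{2s}{2s+1}},\ N^{-\frac{2s}{2s+1}}+(NT^{p/2})^{-\frac{2s}{2s+1+p}}\Big\}.
$$
Thus bounded $H$ gives the fully pooled rate for every $T\ge1$, however close the values are. Without homogeneity, the curse of dimensionality returns once $m$ exceeds $T^{s-1/2}$. A single estimator attains, for every set of values, the best rate available when that set is known. We prove that such adaptation can be impossible when whole coefficient vectors are grouped. The results are for independent observations with a common, unknown covariate density that is positive around the origin.
\end{abstract}

\section{Introduction}

\subsection{Preamble}

A panel model must compromise between giving every individual its own parameters and giving all individuals the same ones. Homogeneity pursuit does so by letting the coefficients take a small number of unknown values, see \cite{kfw}, \cite{klz}, \cite{ws} and, more recently, \cite{zjh}. A parallel literature groups whole parameter vectors or regression curves \citep{bm,ssp,vl}. The usual argument shows that the groups are recovered with probability tending to one, so that the final estimator behaves as if they were known.

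\cite{lqz} brought homogeneity pursuit to the single index models
\begin{equation}\label{model}
y_{it}=g_i(X_{it}\tr\beta_i)+\epsilon_{it},\qquad i=1,\dots,m;\quad t=1,\dots,T,
\end{equation}
where $\beta_i=(1,b_i\tr)\tr$ and $b_i\in\mathbb R^p$. In their model the $g_i$ take a few distinct values, and so do the $mp$ coefficients $b_{ij}$. For twice differentiable links they obtain the pooled rate $(mT)^{-2/5}$ in place of $T^{-2/5}$. Their conditions keep the number of values fixed, force $m=o(T^{1/2})$, and require gaps between the values of larger order than $mp\{\log(mT)/T\}^{1/2}$. The panels that motivate the model, however, have hundreds of individuals or more. This leaves open whether the pooled rate survives when the structure cannot be recovered, how the rate depends on the number of values, and how much of the gain is due to homogeneous coefficients at all.

The last question is a nonparametric version of the problem of \cite{ns}, in which the $b_i$ are incidental parameters and the link is the common parameter. Bias corrections such as those of \cite{hn} and \cite{bjw} address finite dimensional targets. The closest nonparametric results we know concern randomly shifted curves. \cite{bga} treat a known shift distribution. For an unknown one, \cite{bge} obtain the squared error $T^{-1}+(mT)^{-2s/(2s+1)}$ when $m$ is at most of order $T^{1/6}$, with a lower bound for the second term only. In this paper we answer the three questions for model (\ref{model}) by matching upper and lower bounds that hold for all $m$ and $T$.

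\subsection{The single index models with an arbitrary set of coefficients}

We write $x=(v,z\tr)\tr$ with $z\in\mathbb R^p$, so that individual $i$ has regression function $F_i(x)=g_i(v+z\tr b_i)$. Until Theorem~\ref{t4} we consider one group of individuals with a common link $g$, which has $s\ge1$ bounded derivatives. The $b_i$ are nonrandom and belong to a nonempty set
$$
\cB\subset\cC=[-B,B]^p,\qquad B\ge1.
$$
The homogeneity of \cite{lqz}, which we call {\it coefficientwise}, corresponds to $\cB=\cA^p$ for an unknown finite set $\cA$. {\it Vectorwise} homogeneity corresponds to an arbitrary unknown finite $\cB$, and unrestricted coefficients to $\cB=\cC$.

The covariates have a common density which is bounded away from zero and infinity on $Q=[-\pi,\pi]^{p+1}$, and the link is estimated on $I=[-3,3]$. The precise conditions (C1)--(C4) are in Appendix~\ref{ass}. For an estimator $\check g$, let
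$$
R(\check g,\cB)=\sup E\int_I\{\check g(u)-g(u)\}^2du,
$$
where the supremum is over all models satisfying these conditions with $b_1,\dots,b_m\in\cB$.

Let $N=mT$, let $|\cdot|$ be the maximum norm and $\|\cdot\|$ the Euclidean norm. The risk is governed by the local packing number
$$
\nu_\cB(K)=\max\big\{\#E:\ E\subset\cB,\ \ K^{-1}\le|b-b'|\le T^{-1/2}\text{ for all distinct }b,b'\in E\big\}.
$$
It counts the coefficient vectors that one individual's data cannot tell apart, but that differ enough to matter at frequency $K$. We will show that the minimax rate is
\begin{equation}\label{rate}
r_{m,T}(\cB)=\min_{K=1,2,4,\dots}\Big\{K^{-2s}+\frac{K\nu_\cB(K)}{N}\Big\}.
\end{equation}

Section~\ref{est} constructs the estimator and Section~\ref{asy} states the results. The theorems are proved in Appendix A, using four lemmas proved in Appendix B.

\section{Estimation procedure}\label{est}

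\subsection{Estimation method}

Fix an infinitely differentiable $\chi$ with values in $[0,1]$, with compact support in the interior of $Q$, and with $\chi(v,0)=1$ for $v\in I$. For $k\in\mathbb Z$ and $l\in\mathbb Z^p$, let
$$
\theta_{kl}(b)=\frac1{(2\pi)^{p+1}}\int\chi(x)g(v+z\tr b)e^{-\ii(kv+l\tr z)}dx,\qquad
\theta_k=\frac1{2\pi}\int\chi(v,0)g(v)e^{-\ii kv}dv .
$$
Then $g(u)=\sum_k\theta_ke^{\ii ku}$ on $I$. Since $b$ disappears at $z=0$, Fourier inversion gives
\begin{equation}\label{key}
\theta_k=\sum_l\theta_{kl}(b)\qquad\text{for every }b\in\cC .
\end{equation}
The terms are small unless $l$ is close to $kb$, a property of windowed ridge functions familiar from \cite{can}. We therefore never have to decide which value $b_i$ takes. It is enough to sum over a short list of frequencies that covers $kb_i$, at a cost in variance of order $1/N$ for each entry of the list.

To estimate such integrals without any smoothness of the covariate density, we use balancing weights in the spirit of \cite{hw}. Consider a balanced panel of $n$ observations. An {\it array} $W=(W_1,\dots,W_m)$ consists of bounded functions, one for each individual, which take values in $\mathbb R^{d_W}$ and vanish outside $Q$. Put
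$$
\theta(W)=\frac1m\sum_i\int W_iF_i\,dx,\qquad
\hat\theta(W)=\frac1n\sum_{i,t}\rho_{it}W_i(X_{it})y_{it}.
$$
With $L$ and $f_0$ as in (C1)--(C4), let $\cF$ consist of the functions $x\mapsto g_0(v+z\tr b)$ on $Q$, where $b\in\cC$ and $g_0$ is $L$-Lipschitz and bounded by $L$. Given a finite family $\cW$ of arrays with scales $\tau_W>0$, the {\it calibrated weights} $\rho\in[0,1/f_0]^n$ are the minimiser of least norm of the convex function
\begin{equation}\label{cal}
\max_{W\in\cW}\ \max_{j\le m}\ \sup_{F\in\cF}\ \frac1{\tau_W}\Big\|\frac1n\sum_{i,t}\rho_{it}W_j(X_{it})F(X_{it})-\int W_jF\,dx\Big\|.
\end{equation}
Each $W_j$ is evaluated here at the covariates of all individuals. The weight given to a covariate value therefore does not depend on which individual it belongs to.

The procedure has three stages. Stage 1 uses the first $\lfloor T/2\rfloor$ periods. Stages 2 and 3 use the other $n=m\lceil T/2\rceil$ observations.

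\medskip\noindent
{\bf Stage 1} ({\it Initial Estimation}). We use average derivatives \citep{hs}. Let $\zeta$ be a smooth probability density supported in $[-h,h]^{p+1}$, where $h=\min[0.1,\lambda/\{4L(1+pB)\}]$ and $\lambda$ is as in (C4). Put $\zeta_u(x)=\zeta(v-u,z)$. Let $\cU\subset I$ be a finite set within distance $\lambda/(24L\int|\partial_v\zeta|)$ of every point of $I$.

Treating individual $i$ as a panel of its own, calibrate for the single array $(-\nabla\zeta_u)_{u\in\cU}$. This gives one estimated vector in $\mathbb R^{p+1}$ for each $u\in\cU$. Take the vector whose first component is largest in absolute value, divide its last $p$ components by the first, and project onto $\cC$. Call the result $\tilde b_i$. If $T=1$, or the divisor is zero, put $\tilde b_i=0$.

\medskip\noindent
{\bf Stage 2} ({\it Candidate Structures}). Split the frequencies into the blocks $\cK_1=\{-1,0,1\}$ and $\cK_K=\{k:K/2<|k|\le K\}$, $K=2,4,\dots$. In a block with $K\le n$, a {\it candidate} $S=(A,\ell)$ consists of a set $A\subset K^{-1}\mathbb Z^p\cap\cC$ and an integer $2\le\ell\le n+1$. It defines, for $i\le m$ and $k\in\cK_K$, the lists
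$$
S_{ik}=\big\{l\in\mathbb Z^p:\ |l-ka|\le\ell\ \text{ for some }a\in A\text{ with }|a-\tilde b_i|\le\ell T^{-1/2}+K^{-1}\big\}.
$$
Let $M(S)=\max_{i,k}\#S_{ik}$, and
$$
\Lambda(S)=\begin{cases}K+\log n&\text{if $A$ is empty or a Cartesian product},\\ K+(1+\#A)\log n&\text{otherwise},\end{cases}
\qquad \tau(S)=\sqrt{\frac{M(S)\Lambda(S)}n}.
$$
We call $S$ {\it admissible} if $\tau(S)^2\le1/K$. Unions and differences of candidates are taken list by list. To any family of lists $S$ we attach the array $W^S$ with complex components
$$
W^S_{i,k}(x)=(2\pi)^{-p-1}\chi(x)\sum_{l\in S_{ik}}e^{-\ii(kv+l\tr z)},\qquad k\in\cK_K,
$$
identifying $\mathbb C$ with $\mathbb R^2$. We write $\theta(S)$ and $\hat\theta(S)$ for $\theta(W^S)$ and $\hat\theta(W^S)$. One set of weights is calibrated for all the arrays $W^{S'\setminus S}$, with scales $\tau(S')$. Here $S$ and $S'$ run over the admissible candidates of a common block with $\Lambda(S)\le\Lambda(S')$ and $M(S')>0$.

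\medskip\noindent
{\bf Stage 3} ({\it Final Estimation}). In each block we apply a rule of the type introduced by \cite{gl}. Let $\hat S$ minimise
$$
{\rm Crit}(S)=\max_{S'}\big\{\|\hat\theta(S\cup S')-\hat\theta(S)\|-\kappa\tau(S')\big\}+\kappa\tau(S),
$$
where $S$ and $S'$ are admissible. Put $(\hat\theta_k)_{k\in\cK_K}=\hat\theta(\hat S)$, and put $\hat\theta_k=0$ in the blocks with $K>n$. The estimator $\hat g(u)$ is the real part of $\sum_k\hat\theta_ke^{\ii ku}$, truncated to $[-L,L]$.

\subsection{Tuning parameters and computation}

The constant $\kappa$ is fixed in Appendix~\ref{oracle}. The estimator depends on $B$ and on the bounds in (C1)--(C4), but not on $s$, on $\cB$, or on the covariate density. It searches over exponentially many candidates. Its purpose is to establish what is statistically attainable, and we make no claim of computational efficiency.

\section{Asymptotic properties}\label{asy}

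Throughout, $c$, $C$ and the constants implicit in $\asymp$ depend only on $p$, $B$ and the constants in (C1)--(C4). In particular they do not depend on $m$, $T$ or $\cB$. We begin with the benchmark in which $\cB$ is known, although the individual $b_i$ are not.

\begin{thm}\label{t1}
({\it Known set of coefficients}). For all $m,T\ge1$ and every nonempty $\cB\subset\cC$,
$$
\inf_{\check g}R(\check g,\cB)\asymp r_{m,T}(\cB).
$$
The lower bound holds even if the covariate density is known and the errors are $N(0,\sigma^2)$.
\end{thm}

Under coefficientwise homogeneity this benchmark is attained without knowing $\cB$. Let
$$
r_\infty=N^{-2s/(2s+1)}+(NT^{p/2})^{-2s/(2s+1+p)}.
$$

\begin{thm}\label{t2}
({\it Coefficientwise homogeneity}). For all $m,T\ge1$, the estimator of Section~\ref{est} satisfies
$$
R(\hat g,\cB)\le C\,r_{m,T}(\cB)\qquad\text{for every product set }\cB=\cA_1\times\dots\times\cA_p\subset\cC .
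$$
Further, let $1\le H\le\infty$ and $\gamma\ge0$. Let $\cA$ range over the subsets of $[-B,B]$ with at most $H$ points, any two of which are at least $\gamma$ apart. Then, with $D=\min\{H,1+(\gamma\sqrt T)^{-1}\}$,
\begin{equation}\label{explicit}
\inf_{\check g}\sup_\cA R(\check g,\cA^p)\asymp\sup_\cA R(\hat g,\cA^p)\asymp\min\big\{(D^p/N)^{2s/(2s+1)},\ r_\infty\big\}.
\end{equation}
\end{thm}

By (\ref{explicit}), the pooled rate $N^{-2s/(2s+1)}$ is attainable along a sequence of panels if and only if
$$
\min\Big\{H,\ \frac1{\gamma\sqrt T},\ \frac m{T^{s-1/2}}\Big\}=O(1).
$$
The conditions of \cite{lqz} ask for few values, large gaps and a long panel together. In our setting any one of the three suffices, in the sharp form displayed. In particular, bounded $H$ gives the pooled rate even for $T=1$, when individuals cannot be consistently classified. Taking $H=\infty$ and $\gamma=0$ shows that $r_\infty$ is the minimax rate for unrestricted coefficients. Its second term dominates when $m>T^{s-1/2}$, and has the exponent of a regression in $p+1$ variables.

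The product structure in Theorem~\ref{t2} cannot be dropped.

\begin{thm}\label{t3}
({\it Vectorwise homogeneity}). For all $m,T,G\ge1$ and every $\eta\in(0,1/2]$,
\begin{align*}
\inf_{\check g}\sup_{\#\cB\le G}R(\check g,\cB)&\ge c\min\big\{(G/N)^{2s/(2s+1)}+G^2/N,\ r_\infty\big\},\\
\sup_{\#\cB\le G}R(\hat g,\cB)&\le C_\eta\min\big\{(G/N)^{2s/(2s+1)}+N^\eta G^2/N,\ r_\infty\big\}.
\end{align*}
\end{thm}

The bounds agree except for the factor $N^\eta$ in one term. The term $G^2/N$ is the cost of not knowing the $G$ vectors. A similar term arises in estimating the sum of sparse Gaussian mean vectors \citep{cd}, to which (\ref{key}) is analogous.

For an example, take $s=p=2$, bounded $T$, and $G=H^2\asymp N^{3/14}$. If the $G$ vectors are formed from $H$ unknown coefficient values, the minimax risk is of order $N^{-22/35}$. If they are arbitrary unknown vectors, it is of order $N^{-20/35}$, the same as with no homogeneity at all. Grouping single coefficients therefore has a polynomial advantage over grouping vectors, even when the numbers of distinct vectors agree.

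Finally, we allow unknown groups of link functions as well.

\begin{thm}\label{t4}
({\it Several link functions}). Suppose that every $g_i$ in (\ref{model}) satisfies (C3) and (C4), and that any two of them are either equal or differ by at least a fixed known $\gamma_1>0$ somewhere on $I$. Let $m_i=\#\{j:g_j=g_i\}$. There are estimators $\hat g_1,\dots,\hat g_m$, and constants $C_*$ and $C$ depending also on $\gamma_1$, such that for $T\ge C_*\log(2m)$,
$$
E\int_I\{\hat g_i(u)-g_i(u)\}^2du\le C\,r_{m_i,T}(\cB)
$$
for every $i$ and every product set $\cB\subset\cC$ that contains $\{b_j:g_j=g_i\}$.
\end{thm}

By Theorem~\ref{t1}, this is the minimax rate for the group of individual $i$ when both that group and $\cB$ are known.

\appendix
\section*{Appendix A. Proofs of Main Results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
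\setcounter{subsection}{0}

\subsection{Assumptions and notations}\label{ass}

\begin{itemize}
\item[(C1)] The pairs $(X_{it},\epsilon_{it})$ are independent. The $X_{it}$ have a common density $f$ with $f_0\le f\le f_1$ on $Q$, where $0<f_0<(2\pi)^{-p-1}$.
\item[(C2)] $E\{\exp(u\epsilon_{it})\mid X_{it}\}\le\exp(\sigma^2u^2/2)$ for all real $u$, where $\sigma>0$.
\item[(C3)] On $\{u:|u|\le\pi(1+pB)\}$, the link has continuous derivatives of orders $0,\dots,s$, all bounded by $L$. Here $s\ge1$ is an integer.
\item[(C4)] $\max_Ig-\min_Ig\ge\lambda$, where $0<\lambda<L/\{\pi(1+pB)\}$.
\end{itemize}

\begin{rmk}\rm
(C4) makes the $b_i$ identifiable. The size of $Q$ is a choice of units, but it is essential to the method that $Q$ surrounds $z=0$. The common density in (C1) is also a real restriction. \cite{lqz} allow individual covariate distributions, dependence and growing $p$, and they prove asymptotic normality, which we do not consider.

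Serial dependence costs at most a logarithm in our upper bounds. Suppose that the individuals are independent and that their series are uniformly geometrically $\beta$-mixing. Keeping every $\lceil C\log(2N)\rceil$th period gives a sample within $N^{-2}$ in total variation of an independent one. As the loss is bounded, the upper bounds apply to the thinned panel.
\end{rmk}

Write $\nu=\nu_\cB$ and $q=2s+1+p$. The function $\nu$ is nondecreasing, and
\begin{equation}\label{nu}
1\le\nu(K)\le(1+K/\sqrt T)^p,\qquad \nu(2K)\le4^p\nu(K).
\end{equation}
For the last inequality, take a maximal $K^{-1}$-separated subset of a $(2K)^{-1}$-separated set, and note that an open cube of side $2/K$ contains at most $4^p$ points of the latter.

Let $K_*$ be the smallest of $1,2,4,\dots$ with $K^{2s+1}\nu(K)\ge N$. By (\ref{nu}), $K_*^{2s+1}\nu(K_*)\le CN$. Considering $K\le K_*$ and $K\ge K_*$ separately in (\ref{rate}), we obtain
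\begin{equation}\label{kstar}
r_{m,T}(\cB)\asymp K_*^{-2s}\asymp K_*\nu(K_*)/N,\qquad (2^{-p}N)^{1/q}\le K_*\le2N^{1/3}.
\end{equation}

\subsection{Proof summary}

The upper bounds follow from one oracle inequality, proved in \ref{oracle}. Adaptation to product sets is free because the grid of block $K$ has only $e^{CK}$ product subsets, and this entropy is of the same order as the dimension of the block. The lower bounds follow from Lemma~\ref{lower}, which hides a perturbation of the link by mixing over coefficients within $T^{-1/2}$ of a common point.

We may assume that $N$ exceeds any given constant. For bounded $N$ the upper bounds hold because the loss of $\hat g$ is bounded, and the lower bounds follow from Lemma~\ref{lower}(a).

\subsection{An oracle inequality}\label{oracle}

Put $G_\cB=0$ if $\cB$ is a product and $G_\cB=\#\cB$ otherwise. We show that, for every $\eta\in(0,1/2]$ and every power of two $K_0\le n$,
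\begin{equation}\label{master}
R(\hat g,\cB)\le C_\eta\Big[K_0^{-2s}+\frac{\nu(K_0)}N\big\{K_0+K_0^\eta(1+G_\cB)\log N\big\}\Big].
\end{equation}

\noindent{\it STEP 1. Uniform control of the stochastic error.}

Condition on the data of Stage 1, so that all lists are fixed. Let $W=W^{S'\setminus S}$ be a calibrated array in block $K$. Then $d_W\le6K$ and $\sup_x\|W_j(x)\|^2\le3KM(S')^2$. Orthogonality of the exponentials on $Q$ gives $\int(\alpha\tr W_j)^2\le M(S')$ for every unit vector $\alpha$. Admissibility means that $KM(S')\Lambda(S')\le n$. Hence Lemma~\ref{calib} applies with $M_W=M(S')$, $x_W=C_1\Lambda(S')$ and $C_0=3C_1$, for any $C_1\ge24$.

In block $K\le n$ there are $n$ values of $\ell$, at most $2^{p(2BK+1)}$ product sets, and at most $n^{Cj}$ sets of cardinality $j$. We can therefore fix $C_1$ so that $\sum_Se^{-C_1\Lambda(S)/4}\le n^{-2}$ in every block. Since $\Lambda(S')\ge\{\Lambda(S)+\Lambda(S')\}/2$, the exceptional probability in Lemma~\ref{calib} is at most $Cmn\cdot n^{-4}\le Cn^{-2}$.

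The empty candidate is admissible and has the smallest $\Lambda$, so every nonzero admissible $W^S$ is itself calibrated. If $\Lambda(S)\le\Lambda(S')$ we write $W^{S\cup S'}=W^S+W^{S'\setminus S}$, and otherwise we exchange $S$ and $S'$. Thus there are a constant $\kappa$ and an event $\mathcal E$, of probability at least $1-Cn^{-2}$, on which
\begin{equation}\label{dev}
\|\hat\theta(S)-\theta(S)\|\le\kappa\tau(S),\qquad
\|\hat\theta(S\cup S')-\theta(S\cup S')\|\le\kappa\{\tau(S)+\tau(S')\}
\end{equation}
for all admissible $S,S'$ of every block.

\medskip\noindent{\it STEP 2. The selection rule.}

Fix a block. Let $\theta=(\theta_k)_{k\in\cK_K}$ and
$$
d(S)^2=\sum_{k\in\cK_K}\Big\{\frac1m\sum_i\sum_{l\notin S_{ik}}|\theta_{kl}(b_i)|\Big\}^2 .
$$
By (\ref{key}), both $\|\theta(S\cup S')-\theta(S)\|$ and $\|\theta(S\cup S')-\theta\|$ are at most $d(S)$. On $\mathcal E$, for admissible $S$, (\ref{dev}) gives ${\rm Crit}(S)\le d(S)+3\kappa\tau(S)$. Therefore
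\begin{align*}
\|\hat\theta(\hat S)-\theta\|&\le\|\hat\theta(\hat S)-\hat\theta(\hat S\cup S)\|+\|\hat\theta(\hat S\cup S)-\theta\|\\
&\le\{{\rm Crit}(\hat S)-\kappa\tau(\hat S)+\kappa\tau(S)\}+\{d(S)+\kappa\tau(\hat S)+\kappa\tau(S)\}\\
&\le2d(S)+5\kappa\tau(S).
\end{align*}
For the empty candidate, Lemma~\ref{local} shows that the square of this bound is at most $CK^{-2s}$. An inadmissible $S$ has $\tau(S)^2>K^{-1}\ge K^{-2s}$. Consequently, on $\mathcal E$ and for {\it every} candidate $S$,
\begin{equation}\label{block}
\|\hat\theta(\hat S)-\theta\|^2\le C\min\{K^{-2s},\ d(S)^2+\tau(S)^2\}.
\end{equation}

\noindent{\it STEP 3. A good candidate.}

Let $[b]_K$ be $b$ rounded towards zero, coordinate by coordinate, to the grid $K^{-1}\mathbb Z^p$. Take $S=(A,\ell)$ with $A=[\cB]_K=\{[b]_K:b\in\cB\}$. This set is a product if $\cB$ is, so $\Lambda(S)\le K+(1+G_\cB)\log n$. We claim that
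\begin{equation}\label{size}
M(S)\le C\ell^{2p}\nu(K).
\end{equation}
Each $a$ contributes at most $(2\ell+1)^p$ frequencies to a list. It remains to count the $a\in A$ within $\ell T^{-1/2}+K^{-1}$ of $\tilde b_i$. If $K\le\sqrt T$, there are at most $(2\ell+3)^p$ of them. If $K>\sqrt T$, choose for each of them a point of $\cB$ that rounds to it. These points lie within $2\ell T^{-1/2}$ of $\tilde b_i$. Divide them according to $(4\ell)^p$ cubes of side $T^{-1/2}$, and according to the residue of $Ka$ modulo 3. Points in the same class are at least $K^{-1}$ apart, so each class has at most $\nu(K)$ members. This proves (\ref{size}).

If $|\tilde b_i-b_i|\le\ell T^{-1/2}$, then $a=[b_i]_K$ is used in $S_{ik}$. As $|ka-kb_i|\le1\le\ell/2$, the list then contains every $l$ with $|l-kb_i|\le\ell/2$. Let $\pi_\ell$ be the fraction of individuals with $|\tilde b_i-b_i|>\ell T^{-1/2}$. By Lemmas~\ref{local} and~\ref{pilot}, for every $j>0$,
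$$
E\,d(S)^2\le C_jK^{-2s}(\ell^{-j}+E\pi_\ell)\le C_jK^{-2s}\ell^{-j}.
$$

For $K\le K_0$ take $\ell=\lceil2(K_0/K)^{\eta/(2p)}\rceil$ and $j=2p(2s+1)/\eta$. By (\ref{block}) and (\ref{size}), the expected squared error of block $K$ on $\mathcal E$ is at most
$$
C_\eta\Big[K_0^{-2s}\frac K{K_0}+\Big(\frac{K_0}K\Big)^\eta\frac{\nu(K_0)}n\{K+(1+G_\cB)\log n\}\Big].
$$
Summing over the powers of two $K\le K_0$ gives the right side of (\ref{master}). The blocks with $K>K_0$ contribute at most $CK_0^{-2s}$, by (\ref{block}) and Lemma~\ref{local}. Taking the real part and truncating do not increase the error on $I$, and the complement of $\mathcal E$ contributes at most $Cn^{-2}$. Parseval's identity now proves (\ref{master}).

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

\noindent{\it STEP 1. Upper bounds.}

For a product set, apply (\ref{master}) with $\eta=1/2$ and $K_0=K_*$. By (\ref{kstar}), $\log N\le CK_*^{1/2}$, so $R(\hat g,\cB)\le Cr_{m,T}(\cB)$. If $\cB$ is arbitrary but known, change the estimator by also giving the set $[\cB]_K$ the value $\Lambda=K+\log n$. This adds one set per block to the count in Step 1 of \ref{oracle}, and (\ref{master}) then holds with $G_\cB=0$.

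\medskip\noindent{\it STEP 2. Lower bound.}

If $K_*<\sqrt T$, then $\nu(K_*)=1$ and $r_{m,T}(\cB)\asymp N^{-2s/(2s+1)}$, so Lemma~\ref{lower}(a) applies. Otherwise let $\mu$ be uniform on a set that attains $\nu(K_*)$. All its points are within $T^{-1/2}$ of its mean. They are $K_*^{-1}$-separated and $q>p$, so the overlap (\ref{overlap}) satisfies $O(\mu,\mu)\le C/\nu(K_*)$. Hence $NK_*^{-2s}O(\mu,\mu)\le CK_*$. Lemma~\ref{lower}(b), with $\Pi$ concentrated at $\mu$, gives the lower bound $cK_*^{-2s}$. This proves Theorem~\ref{t1}.

\medskip\noindent{\it STEP 3. Evaluation of the rate.}

Let $K_D>0$ solve $K^{2s+1}\min(D,1+K/\sqrt T)^p=N$. Then $K_D\ge c$, and $K_D^{-2s}$ has the order of the right side of (\ref{explicit}). An interval of length $T^{-1/2}$ contains at most $D$ points of $\cA$, so $\nu_{\cA^p}(K)\le\min(D,1+K/\sqrt T)^p$. Hence $r_{m,T}(\cA^p)\le CK_D^{-2s}$.

Conversely, let $\cA$ be the arithmetic progression that starts at 0, has step $w=\max(\gamma,K_D^{-1})$, and has $\min\{H,1+\lfloor(w\sqrt T)^{-1}\rfloor\}$ terms. It lies in $[0,T^{-1/2}]$, and $\nu_{\cA^p}(K)\ge2^{-p}\min(D,1+K_D/\sqrt T)^p$ for $K\ge K_D$. Thus $r_{m,T}(\cA^p)\ge2^{-p}K_D^{-2s}$. Steps 1 and 2 now give (\ref{explicit}). \hfill$\Box$

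\subsection{Proof of Theorem \ref{t3}}

Theorem~\ref{t2} gives $R(\hat g,\cB)\le R(\hat g,\cC)\le Cr_\infty$. For the other upper bound we may assume $G\le N$. It then follows from (\ref{master}) with $\nu\le G$ and $K_0\asymp(N/G)^{1/(2s+1)}$.

Taking $H=\lfloor G^{1/p}\rfloor$ and $\gamma=0$ in (\ref{explicit}) gives the lower bound $c\min\{(G/N)^{2s/(2s+1)},r_\infty\}$. It remains to prove the lower bound $c\varrho$, where $\varrho=\min(G^2/N,r_\infty)$. Let $K=\lceil\varrho^{-1/(2s)}\rceil$. Then
$$
K^{-2s}\asymp\varrho,\qquad NK^{-2s}\le G^2,\qquad N\le CK^{2s+1}(1+K/\sqrt T)^p\le CK^q,
$$
where the third relation follows from $K^{-2s}\le r_\infty$. If $G=1$ or $K<\sqrt T$, then $\varrho\le CN^{-2s/(2s+1)}$ and Lemma~\ref{lower}(a) applies.

Otherwise let $P=\{1/K,\dots,\lfloor K/\sqrt T\rfloor/K\}^p$, so that $NK^{-2s}\le CK\,\#P$. Let $U$ be a uniformly random subset of $P$ of size $G'=\min(\lfloor G/2\rfloor,\#P)$. Let $\mu$ be uniform on $U\cup(-U)$. It has mean zero and at most $G$ atoms. If $G'=\#P$, then $O(\mu,\mu')\le C/\#P$ and (\ref{mgf}) holds.

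Suppose that $G'<\#P$, so that $u=NK^{-2s}/G'^2\le9$. By the symmetry of $\mu'$,
$$
NK^{-2s}O(\mu,\mu')=u\sum_{b\in U}w(b),\qquad w(b)=G'\int(1+K|b-b'|)^{-q}d\mu'(b').
$$
Since $q>p$, we have $0\le w\le C$ and $\sum_{b\in P}w(b)\le CG'$. A convex function of a sum has no larger expectation under sampling without replacement than under sampling with replacement \citep[Theorem 4]{hoe}. Given $\mu'$, therefore,
$$
E\exp\Big\{u\sum_{b\in U}w(b)\Big\}\le\Big(1+\frac{CuG'}{\#P}\Big)^{G'}\le\exp\Big(\frac{CNK^{-2s}}{\#P}\Big)\le e^{CK}.
$$
So (\ref{mgf}) holds again, and Lemma~\ref{lower}(b) completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{t4}}

Define $\zeta_u$ as in Stage 1, but with $h=\min[0.1,\gamma_1/\{16L(1+pB)\}]$. Take a finite $\cU\subset I$ within $\gamma_1/(16L)$ of every point of $I$. Each $\int\zeta_uF_i$ is within $\gamma_1/16$ of $g_i(u)$. In maximum norm, the vectors $(\int\zeta_uF_i)_{u\in\cU}$ of two individuals are therefore at most $\gamma_1/8$ apart if their links agree, and at least $3\gamma_1/4$ apart otherwise.

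Estimate these vectors, one individual at a time, from the first $\lfloor T/2\rfloor$ periods. By Lemma~\ref{calib} with $x_W=cT$, all errors are at most $\gamma_1/16$ with probability at least $1-Cme^{-cT/2}$. This exceeds $1-C/N$ when $C_*$ is large. On that event, joining the individuals whose estimates are within $\gamma_1/2$ recovers the groups.

Apply Section~\ref{est} to each estimated group, using the remaining $T'\ge T/2$ periods. Replacing $T$ by $T'$ multiplies $\nu$ by at most $2^p$. Theorem~\ref{t2} thus bounds the risk by $Cr_{m_i,T}(\cB)+C/N$, and $r_{m_i,T}(\cB)\ge1/N$. \hfill$\Box$

\section*{Appendix B. Proof of Lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{lemma}\label{local}
For every $j>0$ there are numbers $\alpha_k$, not depending on $b\in\cC$, such that
$$
|\theta_{kl}(b)|\le\alpha_k(1+|l-kb|)^{-j},\qquad\sum_k(1+|k|)^{2s}\alpha_k^2\le C_j .
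$$
Moreover, (\ref{key}) holds.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{local}.}
Extend $g$ from the interval in (C3) to a compactly supported function whose support and $C^s$ norm are bounded by constants. Write it as $\int\Gamma(\xi)e^{\ii\xi u}d\xi$, where $\int(1+|\xi|)^{2s}|\Gamma(\xi)|^2d\xi\le C$. Then $\theta_{kl}(b)=\int\Gamma(\xi)\hat\chi(k-\xi,l-\xi b)d\xi$, where the normalised Fourier transform $\hat\chi$ decreases faster than any power. Since $|l-kb|\le|l-\xi b|+B|k-\xi|$, the first bound holds with
$$
\alpha_k=C_j\int|\Gamma(\xi)|(1+|k-\xi|)^{-s-2}d\xi .
$$
The inequality $1+|k|\le(1+|\xi|)(1+|k-\xi|)$ and the Cauchy--Schwarz inequality give
$$
(1+|k|)^{2s}\alpha_k^2\le C_j\int(1+|\xi|)^{2s}|\Gamma(\xi)|^2(1+|k-\xi|)^{-2}d\xi .
$$
Summing over $k$ gives the second bound. Finally, $(\theta_{kl}(b))_l$ are the absolutely summable Fourier coefficients of the continuous function $z\mapsto(2\pi)^{-1}\int\chi(v,z)g(v+z\tr b)e^{-\ii kv}dv$. Their sum is its value at $z=0$. \hfill$\Box$

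\begin{lemma}\label{calib}
Assume (C1), (C2) and $F_1,\dots,F_m\in\cF$. Let $\cW$ be nonrandom. Suppose that each $W\in\cW$ has numbers $M_W>0$ and $x_W\ge4d_W$ such that, for all $j$ and all unit vectors $\alpha$,
$$
\int(\alpha\tr W_j)^2dx\le M_W,\qquad x_W\sup_x\|W_j(x)\|^2\le C_0nM_W .
$$
Let the scales be $\tau_W=(M_Wx_W/n)^{1/2}$, or any common multiple of these. Then, with probability at least $1-Cm\sum_We^{-x_W/2}$,
$$
\|\hat\theta(W)-\theta(W)\|\le C(M_Wx_W/n)^{1/2}\qquad\text{for all }W\in\cW .
$$
The constant depends also on $C_0$, but not on $s$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{calib}.}
We use two published inequalities.
\begin{itemize}
\item[(i)] Let $Y$ be the supremum of the absolute centred means of $n$ independent, identically distributed observations, over a separable class of functions bounded by $U$ and with second moments at most $V$. Then $Y\le2EY+C\{(Vx/n)^{1/2}+Ux/n\}$ with probability at least $1-e^{-x}$ \citep{bou}.
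\item[(ii)] Let $\varpi$ be a uniform permutation of $\{1,\dots,n\}$, let $|a_{rr'}|\le U$, and put $V=n^{-1}\sum_{r,r'}a_{rr'}^2$. Then $\sum_ra_{r\varpi(r)}$ is within $C\{(Vx)^{1/2}+Ux\}$ of its mean with probability at least $1-4e^{-x}$ \citep[Theorem 4.3]{bdr}.
\end{itemize}

A common multiple of the scales does not change the weights, so take $\tau_W$ as stated. For each $W$ choose a $1/2$-net of the unit sphere with at most $5^{d_W}\le e^{x_W/2}$ points. The norm of a vector is at most twice its largest inner product with the net. For $\alpha$ in the net put $w_j=\alpha\tr W_j$, and note that $x_W\sup|w_j|/n\le C\tau_W$. Each bound below fails with probability at most $Ce^{-x_W}$, and we take a union over $j$, $\alpha$ and $W$.

First consider the feasible weights $\rho_{it}=1_Q(X_{it})/f(X_{it})$. The class $\cF$ has $\varepsilon$-entropy at most $C/\varepsilon$ in supremum norm, since this holds for bounded Lipschitz functions on an interval and $b$ is finite dimensional. Given the covariates, the symmetrised empirical mean of $w_jF/f$ has sub-Gaussian increments for the metric
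$$
n^{-1}\Big\{\sum_{i,t}(w_j/f)^2(X_{it})\Big\}^{1/2}\sup|F-F'| .
$$
By symmetrisation and Dudley's entropy bound, the supremum over $\cF$ of the absolute centred means has expectation at most $C(M_W/n)^{1/2}$. By (i) it is at most $C\tau_W$. Thus (\ref{cal}) is at most $C$ at these weights, and so also at the calibrated weights.

Next, Bernstein's inequality gives
\begin{equation}\label{squares}
\sum_{i,t}w_j(X_{it})^2\le CnM_W\quad(j\le m),\qquad\sum_{i,t}w_i(X_{it})^2\le CnM_W .
\end{equation}
Condition on the lexicographically ordered covariates $X_{(1)},\dots,X_{(n)}$. They determine their weights $\rho_{(r)}$, and by (C1) they are assigned to the $n$ cells $(i,t)$ by a uniform permutation. Apply (ii) with
$$
a_{rr'}=\rho_{(r)}w_{i(r')}(X_{(r)})F_{i(r')}(X_{(r)}),
$$
where $i(r')$ is the individual of cell $r'$. The first bound in (\ref{squares}) gives $V\le CnM_W$. Hence $n^{-1}\sum_{i,t}\rho_{it}w_i(X_{it})F_i(X_{it})$ is within $C\tau_W$ of its conditional mean
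$$
\frac1m\sum_j\frac1n\sum_r\rho_{(r)}w_j(X_{(r)})F_j(X_{(r)}).
$$
By the bound on (\ref{cal}), this mean is within $C\tau_W$ of $\alpha\tr\theta(W)$.

Finally, condition on all the covariates. By (C2) and the second bound in (\ref{squares}), the noise term satisfies $|n^{-1}\sum_{i,t}\rho_{it}w_i(X_{it})\epsilon_{it}|\le C\tau_W$. \hfill$\Box$

\begin{lemma}\label{pilot}
For all $\ell\ge1$ and $T\ge1$, $P(|\tilde b_i-b_i|>\ell T^{-1/2})\le Ce^{-c\ell^2}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{pilot}.}
The function $\bar g(u)=\int\zeta_uF_i$ is within $\lambda/4$ of $g$ on $I$. By (C4), $\max_I|\bar g'|\ge\lambda/12$. Since $|\bar g''|\le L\int|\partial_v\zeta|$, it follows that $\max_\cU|\bar g'|\ge\lambda/24$. Integration by parts gives $-\int F_i\nabla\zeta_u=\bar g'(u)\beta_i$.

Let $e_i$ be the largest error in any component of the estimates of these vectors. If $e_i\le\lambda/96$, the divisor in Stage 1 is at least $\lambda/32$ in absolute value, so $|\tilde b_i-b_i|\le32(1+B)e_i/\lambda$. Otherwise $|\tilde b_i-b_i|\le2B\le Ce_i$. For $C\le\ell\le2B\sqrt T$ and $T\ge2$, the claim now follows from Lemma~\ref{calib} with one individual, constant $M_W$, and $x_W=c\ell^2$. For $\ell>2B\sqrt T$ the probability is zero. In the remaining cases $\ell$ is bounded and the claim is trivial. \hfill$\Box$

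\medskip
For probability measures $\mu,\mu'$ on $\cC$, define their overlap at frequency $K$ by
\begin{equation}\label{overlap}
O(\mu,\mu')=\iint(1+K|b-b'|)^{-q}d\mu(b)d\mu'(b'),\qquad q=2s+1+p.
\end{equation}

\begin{lemma}\label{lower}
The following hold for every estimator $\check g$, with one fixed covariate density and $N(0,\sigma^2)$ errors.

(a) For every $b_0\in\cC$, $R(\check g,\{b_0\})\ge cN^{-2s/(2s+1)}$.

(b) Let $K\ge\sqrt T$ be an integer with $N\le C_0K^q$. Let $\Pi$ be a distribution on finitely many probability measures $\mu$ on $\cC$. Suppose that they all have the same mean $b_0$ and have finite support in $\{b:|b-b_0|\le T^{-1/2}\}$. Suppose also that, for independent $\mu,\mu'$ drawn from $\Pi$,
\begin{equation}\label{mgf}
\log E\exp\{NK^{-2s}O(\mu,\mu')\}\le C_0K .
\end{equation}
Then $\max_\mu R(\check g,{\rm supp}\,\mu)\ge cK^{-2s}$ for $N\ge C$, where $c$ and $C$ depend also on $C_0$.
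\end{lemma}

\noindent{\bf Proof of Lemma \ref{lower}.}
By rescaling we take $\sigma=1$. Let $f$ be an infinitely differentiable density with compact support which equals $f_0$ on $Q$.

\medskip\noindent{\it STEP 1. The hypotheses.}

Let $\psi_0$ be a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)$. Let $\iota(r)$ be the sum of the binary digits of $r$, and put
$$
\psi(u)=\sum_{r=0}^{2^q-1}(-1)^{\iota(r)}\psi_0(2^qu-r).
$$
Prouhet's identity states that $\sum_{r<2^q}(-1)^{\iota(r)}P(r)=0$ for every polynomial $P$ of degree less than $q$. Hence {\it every odd power} of $\psi$ is orthogonal to these polynomials. For $\omega\in\{-1,1\}^{\mathbb Z}$ define
$$
g_\omega(u)=\lambda u+\delta(u),\qquad\delta(u)=a\sum_{r\in\mathbb Z}\omega_r\psi(Ku-r),\qquad a=c_1K^{-s}.
$$
These links satisfy (C3) and (C4) if $c_1\le1/2$ is small enough. We fix $\omega_r=1$ outside $0\le r<K$. For $K\ge8$, the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsy} gives a set $\Omega$ of at least $2^{K/8}$ such sequences, any two of which differ in at least $K/8$ places. Their links are at squared distance at least $ca^2$ in $L^2(I)$.

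Let $P_\omega$ be the law of the panel under $g_\omega$ and any prior on the $b_i$. By Fano's inequality, for any probability measure $P^*$, every test of $\omega\in\Omega$ has average error at least
$$
1-\frac{\max_\omega{\rm KL}(P_\omega,P^*)+\log2}{\log\#\Omega}.
$$
To obtain a risk of at least $cK^{-2s}$, it therefore suffices to have $K\ge32$ and
\begin{equation}\label{kl}
\max_\omega{\rm KL}(P_\omega,P^*)\le K/32 .
\end{equation}
For (a), take all $b_i=b_0$ and $K=32\lceil N^{1/(2s+1)}\rceil$, and let $P^*$ correspond to $\delta=0$. The divergence is at most $Na^2/2\le c_1^2K/2$, which proves (a). The remaining steps verify (\ref{kl}) for (b). The constants in them do not depend on $\omega$ or $c_1$.

\medskip\noindent{\it STEP 2. Comparison with independent noise.}

Let $\xi=a\psi(U)$ with $U$ uniform on $[0,1]$, and put $\delta_j=\delta^j-E\xi^j$ for $j\ge1$. Then $|\delta_j|\le a^j$, and
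\begin{equation}\label{anti}
\delta_j\text{ is the $q$th derivative of a function bounded by }a^jK^{-q}.
\end{equation}
For odd $j$ we have $E\xi^j=0$, and the vanishing moments allow us to integrate $q$ times within each cell of length $1/K$. For even $j$, the function $\delta_j$ has period $1/K$ and mean zero, and we take successive periodic antiderivatives with mean zero.

Let $P_0$ be the law under which $X$ has density $f$ and $e=y-\lambda(v+z\tr b_0)$ is an independent standard normal variable. In the rest of the proof, inner products and norms of functions are those of $L^2$ under powers of $P_0$. Put $l_b=\lambda z\tr(b-b_0)$ and $\Psi(w)=\exp(ew-w^2/2)$, so that $E\{\Psi(w)\Psi(w')\mid X\}=\exp(ww')$. Define
$$
\phi_b=\Psi\{l_b+\delta(v+z\tr b)\},\qquad\bar\phi_b=E_\xi\Psi(l_b+\xi).
$$
The first is the likelihood ratio of one observation. The second replaces the perturbation by independent noise, and does not depend on $\omega$.

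Expand $\exp\{(l_b+w)(l_{b'}+w')\}=\sum_{j,j'\ge0}h_{jj'}(z)w^jw'^{j'}$. By Cauchy's estimates on $|w|=|w'|=1$, the $h_{jj'}$ and their derivatives up to order $q$ are uniformly bounded on the support of $f$. We have
\begin{align*}
\langle\phi_b-\bar\phi_b,\bar\phi_{b'}\rangle&=\sum_{j\ge1,\,j'\ge0}E\xi^{j'}\int fh_{jj'}\,\delta_j(v+z\tr b)\,dx,\\
\langle\phi_b-\bar\phi_b,\phi_{b'}-\bar\phi_{b'}\rangle&=\sum_{j,j'\ge1}\int fh_{jj'}\,\delta_j(v+z\tr b)\,\delta_{j'}(v+z\tr b')\,dx .
\end{align*}
In the first line we integrate by parts $q$ times in $v$, using (\ref{anti}). This bounds its absolute value by $CK^{-q}$.

In the second line each integral is at most $Ca^{j+j'}$ in absolute value. If $b\ne b'$, we may also substitute $u=v+z\tr b'$ and integrate by parts $q$ times, at fixed $u$, in a coordinate $z_r$ with $|b_r-b'_r|=|b-b'|$. The factor $\delta_{j'}(u)$ is not differentiated, so this gives the bound $Ca^{j+j'}(K|b-b'|)^{-q}$. The second line is thus at most $Ca^2(1+K|b-b'|)^{-q}$ in absolute value.

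Let $\Phi_b=\phi_b^{\otimes T}$ and $\bar\Phi_b=\bar\phi_b^{\otimes T}$. Since $|l_b|+a\le CT^{-1/2}$, all inner products among $\phi_b,\bar\phi_b,\phi_{b'},\bar\phi_{b'}$ lie in $[0,\exp(C/T)]$. The map $x\mapsto x^T$ is $CT$-Lipschitz on that interval. Hence $\|\Phi_b\|+\|\bar\Phi_b\|\le C$, and
\begin{align}
|\langle\Phi_b-\bar\Phi_b,\Phi_{b'}-\bar\Phi_{b'}\rangle|
&\le CT\{|\langle\phi_b-\bar\phi_b,\phi_{b'}\rangle|+|\langle\phi_b-\bar\phi_b,\bar\phi_{b'}\rangle|\}\notag\\
&\le CT\{a^2(1+K|b-b'|)^{-q}+K^{-q}\}.\label{kernel}
\end{align}

\noindent{\it STEP 3. Choice of the prior and of $P^*$.}

Write $\Phi_\mu=\int\Phi_b\,d\mu(b)$, and define $\bar\Phi_\mu$ likewise. Since $\int l_b\,d\mu(b)=0$ and $E\xi=0$, Jensen's inequality gives the pointwise bound
\begin{equation}\label{below}
\bar\Phi_\mu\ge\exp\Big[-\frac12\sum_{t=1}^T\int E\{l_b(z_t)+\xi\}^2d\mu(b)\Big]\ge c .
\end{equation}

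The function $\bar\Phi_b$ is entire in $b$, and the same Gaussian calculation gives $\|\bar\Phi_b\|\le C$ for complex $b$ with $|b-b_0|\le2T^{-1/2}$. By Cauchy's formula, its Taylor coefficients of total degree $j$ in $\sqrt T(b-b_0)$ have norm at most $C2^{-j}$. Truncating at degree $C\log N$ shows that every $\bar\Phi_\mu$ is within $1/N$ of a fixed ball of radius $C$ in a space of dimension at most $C\log^pN$. The measures $\mu$ can therefore be divided into at most $\exp(C\log^{p+1}N)$ classes, in each of which $\|\bar\Phi_\mu-\bar\Phi_{\mu'}\|\le4/N$.

Let $\Pi_0$ be $\Pi$ conditioned on a most probable class, and fix $\mu_0$ in that class. These choices do not depend on $\omega$. Our prior draws $\mu$ from $\Pi_0$, and then draws $b_1,\dots,b_m$ independently from $\mu$. We let $P^*$ have density $\bar\Phi_{\mu_0}^{\otimes m}$.

\medskip\noindent{\it STEP 4. The divergence.}

We use the second moment method for mixtures \citep{is}. Let $\Delta_\mu=\Phi_\mu-\bar\Phi_{\mu_0}$, which integrates to zero. Let $E_0$ denote expectation over independent $\mu,\mu'$ from $\Pi_0$. Then
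\begin{align*}
1+\chi^2(P_\omega,P^*)&=E_0\Big(1+\int\frac{\Delta_\mu\Delta_{\mu'}}{\bar\Phi_{\mu_0}}\Big)^m
=\sum_{j=0}^m\binom mj\int\frac{(E_0\Delta_\mu^{\otimes j})^2}{\bar\Phi_{\mu_0}^{\otimes j}}\\
&\le\sum_{j\ge0}\frac{(Cm)^j}{j!}\big\|E_0\Delta_\mu^{\otimes j}\big\|^2=E_0\exp\{Cm\langle\Delta_\mu,\Delta_{\mu'}\rangle\},
\end{align*}
where the inequality uses (\ref{below}). By (\ref{kernel}), Step 3 and $N\le C_0K^q$,
$$
m\langle\Delta_\mu,\Delta_{\mu'}\rangle\le Cc_1^2NK^{-2s}O(\mu,\mu')+C .
$$
Substitute this bound, and then replace $\Pi_0$ by $\Pi$ at the cost of a factor $\exp(C\log^{p+1}N)$. For $Cc_1^2\le1$, Jensen's inequality and (\ref{mgf}) give
$$
{\rm KL}(P_\omega,P^*)\le\log\{1+\chi^2(P_\omega,P^*)\}\le CC_0c_1^2K+C\log^{p+1}N .
$$
Since $K\ge(N/C_0)^{1/q}$, this proves (\ref{kl}) for small $c_1$ and large $N$. \hfill$\Box$

\end{document}
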